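\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\SURE}{\mathrm{SURE}}

\title{An elementary proof of the SURE formula\\
for hard thresholding of Gaussian paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using one integration by parts on an interval and a bound on the bivariate
normal density, we prove the formula of Privault and R\'eveillac for the
unbiased risk estimate of a hard thresholded Gaussian path. The proof needs
neither the Malliavin calculus nor any theorem on local times, and it covers
every threshold and every measurable deterministic drift.
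\end{abstract}

\section{Introduction}

Consider a normal observation $X$ with unit variance, density $p$ and unknown
mean $m$. By Stein's identity \cite{stein}, if $g$ is Lipschitz then
\begin{equation}\label{stein}
 \E\big[(X+g(X)-m)^2\big]=\E\big[1+g(X)^2+2g'(X)\big].
\end{equation}
The quantity averaged on the right is the Stein Unbiased Risk Estimate (SURE),
which Donoho and Johnstone \cite{dj} used to tune soft thresholds. For the hard
threshold $g(x)=-x\ind_{\{|x|\le\lambda\}}$, the two jumps add to \eqref{stein}
the term $2\lambda(p(\lambda)+p(-\lambda))$, which involves the unknown mean,
cf.\ Lemma~1 of \cite{dpf} or Lemma~1 of \cite{tib}.

Privault and R\'eveillac \cite{pr} found that this obstacle disappears in
continuous time. Let $(X_t)_{t\in[0,T]}$ be a Gaussian process with known
covariance $\gamma$ and unknown deterministic drift, let $\alpha$ be a given
function, and put $Z_t=(X_t-\alpha(t))/\sqrt{\gamma(t,t)}$. Their main result,
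Proposition~5.1 of \cite{pr}, states that the SURE of the drift estimator
$\alpha(t)+(X_t-\alpha(t))\ind_{\{|Z_t|>\lambda\}}$ is
\begin{equation}\label{intro}
 T+\int_0^T Z_t^2\,\ind_{\{|Z_t|\le\lambda\}}\,dt
 +2\lambda\bar\ell_T^\lambda-2\bar L_T^\lambda ,
\end{equation}
where $\bar L_T^\lambda$ is the time spent by $|Z|$ in $[0,\lambda]$ and
$\bar\ell_T^\lambda$ is the local time of $|Z|$ at $\lambda$. Their proof, the
only one we know of, derives an integration by parts formula on Gaussian space
from the Karhunen--Lo\`eve expansion and the Malliavin divergence. This formula
is applied to a mollified threshold, and the outcome is rewritten with the
occupation density given by Berman's theorem \cite{berman}. The last step is an
$L^2$ limit at the level $\lambda$, which is stated there without proof.

In this paper we obtain \eqref{intro} by taking expectations first, one time
$t$ at a time, cf.\ Proposition~\ref{main}. The risk depends only on the
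densities $p_t$ of the variables $Z_t$, so the one-dimensional computation
applies to the hard threshold as it stands. Its jump term is then estimated by
the local time, because
\begin{equation}\label{mean}
 \E\big[\bar\ell_T^\lambda\big]=\int_0^T\big(p_t(\lambda)+p_t(-\lambda)\big)\,dt .
\end{equation}
A single second moment inequality constructs the local time, proves
\eqref{mean}, and supplies the $L^2$ limit stated in \cite{pr}.

The one-dimensional computation is the known one recalled above, and kernel
estimates of the jump term are used for discrete data in \cite{dpf}. Second
moment constructions of local times are classical, see \cite{berman},
\cite{gh}. Our Lemma~\ref{lt} is a variant of Lemma~2.5 of \cite{cwx}, which
treats centered fields and the heat kernel by Fourier transform. Our
contribution is to show that these two ideas suffice, and to give the second a
short proof that is uniform in the drift and in the kernel.

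The paper is organized as follows. Section~\ref{s2} fixes the model. In
Section~\ref{s3} we compute the risk at a fixed time, and in Section~\ref{s4}
we prove \eqref{intro}. Section~\ref{s5} illustrates the hypotheses. The
appendix, Section~\ref{s6}, contains the construction of the local time.

\section{Drift estimation and local time}\label{s2}

Under $\P_u$ we observe a jointly measurable process
$$
 X_t=u(t)+X_t^u,\qquad t\in[0,T],
$$
where $u$ is a Borel function and $X^u$ is a centered Gaussian process with
covariance $\gamma$. We assume that $\sigma_t:=\sqrt{\gamma(t,t)}>0$; a null
set of exceptional times can be discarded. Given a Borel function $\alpha$, let
$$
 N_t=\frac{X_t^u}{\sigma_t},\qquad
 m(t)=\frac{u(t)-\alpha(t)}{\sigma_t},\qquad
 Z_t=\frac{X_t-\alpha(t)}{\sigma_t}=m(t)+N_t .
$$
Thus $N_t$ is standard normal, and $Z_t$ has the density
$p_t(z)=(2\pi)^{-1/2}e^{-(z-m(t))^2/2}$. The risk of an estimator $X+\xi$ of $u$
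is
$$
 \E_u\left[\int_0^T|X_t+\xi_t-u(t)|^2\,\mu(dt)\right],
$$
where $\mu(dt)=dt/\gamma(t,t)$ unless otherwise stated. An \emph{unbiased risk
estimate} is a functional of the path $X$, not depending on $u$, whose
expectation under each $\P_u$ is the risk.

When local times are involved we assume Berman's condition
\begin{equation}\label{B}
 \int_0^T\!\!\int_0^T\frac{ds\,dt}{\sqrt{\Delta(s,t)}}<\infty,
 \qquad\text{where }\ \Delta(s,t)=\mathrm{Var}(Z_t-Z_s).
\end{equation}
As $\Delta\le4$, it is implied by Condition~(7.4) of \cite{pr}, which asks for
the integrability of $1/\Delta$. The occupation time and the local time of $|Z|$
are
$$
 \bar L_T^\lambda=\int_0^T\ind_{\{|Z_t|\le\lambda\}}\,dt,
 \qquad
 \bar\ell_T^\lambda=\ell_T^\lambda+\ell_T^{-\lambda},
 \qquad\text{where }\
 \ell_T^a=\frac{d}{da}\int_0^T\ind_{\{Z_t\le a\}}\,dt .
$$
Lemma~\ref{lt} shows that this derivative exists in $L^2(\P_u)$ at every
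$a\in\R$, that it has a version not depending on $u$, and that \eqref{mean}
holds. That version equals the pathwise derivative whenever the latter exists.

\section{Risk at a fixed time}\label{s3}

In the next identity the derivative is carried by the density, so that no
smoothness is required of the estimator.

\begin{prop}\label{fixed}
For every bounded Borel function $g$ we have
\begin{equation}\label{risk}
 \frac{1}{\gamma(t,t)}\,\E_u\big[|X_t+\sigma_tg(Z_t)-u(t)|^2\big]
 =1+\E_u\big[g(Z_t)^2\big]-2\int_\R g(z)p_t'(z)\,dz .
\end{equation}
\end{prop}

\begin{proof}
The left-hand side is $\E_u[(N_t+g(Z_t))^2]$. Expand the square, and use
$N_t=Z_t-m(t)$ and $(z-m(t))p_t(z)=-p_t'(z)$ in the cross term.
\end{proof}

If $g$ is also Lipschitz then $-\int gp_t'=\E_u[g'(Z_t)]$. Hence for
$\xi_t=\sigma_tg(Z_t)$ an unbiased risk estimate is
\begin{equation}\label{smooth}
 \SURE_\mu(X+\xi)=T+\int_0^Tg(Z_t)^2\,dt+2\int_0^Tg'(Z_t)\,dt ,
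\end{equation}
which is the SURE defined in (3.1) of \cite{pr} for such estimators.

The soft threshold at a level $\lambda(t)\ge0$ is the case
$g(z)=-\mathrm{sign}(z)\min(|z|,\lambda(t)/\sigma_t)$ of \eqref{risk}. Its mean
square error at time $t$ is therefore the expectation of
$$
 \gamma(t,t)+|X_t-\alpha(t)|^2\wedge\lambda(t)^2
 -2\gamma(t,t)\ind_{\{|X_t-\alpha(t)|\le\lambda(t)\}} .
$$
Integration against any measure $\mu$ with $\int\gamma(t,t)\mu(dt)<\infty$
gives Proposition~4.1 of \cite{pr}.

\section{Hard threshold}\label{s4}

We now fix $\lambda\ge0$ and take
$$
 g(z)=-z\ind_{\{|z|\le\lambda\}},\qquad \xi_t^{\alpha,\lambda}=\sigma_tg(Z_t),
$$
so that
$X_t+\xi_t^{\alpha,\lambda}=\alpha(t)+(X_t-\alpha(t))\ind_{\{|Z_t|>\lambda\}}$.
Since $g$ has jumps, \eqref{smooth} does not apply, and in \cite{pr} the
quantity $\SURE_\mu(X+\xi^{\alpha,\lambda})$ is obtained as a limit. Namely, for
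a smooth probability density $\phi$ supported in $[-1,1]$ one sets
$$
 \phi_\varepsilon(z)=\varepsilon^{-1}\phi(z/\varepsilon),\qquad
 g_\varepsilon=\phi_\varepsilon*g,\qquad
 \xi_t^{\alpha,\lambda,\varepsilon}=\sigma_tg_\varepsilon(Z_t),
$$
and lets $\varepsilon$ tend to $0$. Part~(i) below is proved without this
smoothing. Part~(ii) identifies the limit, and so gives the almost sure identity
$\SURE_\mu(X+\xi^{\alpha,\lambda})=S^\lambda$ of \cite{pr}.

\begin{prop}\label{main}
Assume \eqref{B}. Let $\alpha$ be a Borel function, let $\lambda\ge0$, and set
$$
 S^\lambda=T+\int_0^T\frac{(X_t-\alpha(t))^2}{\gamma(t,t)}
 \ind_{\{|X_t-\alpha(t)|\le\lambda\sqrt{\gamma(t,t)}\}}\,dt
 +2\lambda\bar\ell_T^\lambda-2\bar L_T^\lambda .
$$
Then for every Borel drift $u$ we have $S^\lambda\in L^2(\P_u)$, and
\begin{itemize}
\item[\rm(i)] $\displaystyle
 \E_u[S^\lambda]=\E_u\left[\int_0^T|X_t+\xi_t^{\alpha,\lambda}-u(t)|^2\,
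 \frac{dt}{\gamma(t,t)}\right]$;
\item[\rm(ii)] $\SURE_\mu(X+\xi^{\alpha,\lambda,\varepsilon})\to S^\lambda$ in
 $L^2(\P_u)$ as $\varepsilon\to0$.
\end{itemize}
\end{prop}

\begin{proof}
The local time is square integrable by Lemma~\ref{lt}, and the other terms of
$S^\lambda$ are bounded.

(i) Integration by parts on $[-\lambda,\lambda]$ gives
$$
 -\int_\R g(z)p_t'(z)\,dz=\int_{-\lambda}^\lambda zp_t'(z)\,dz
 =\lambda\big(p_t(\lambda)+p_t(-\lambda)\big)-\P_u(|Z_t|\le\lambda).
$$
By \eqref{mean}, the integral of the right-hand side over $t\in[0,T]$ is
$\E_u[\lambda\bar\ell_T^\lambda-\bar L_T^\lambda]$. Integrating \eqref{risk}
over $[0,T]$ therefore yields (i).

(ii) Insert in \eqref{smooth} the function $g_\varepsilon$, whose derivative is
$$
 g_\varepsilon'(z)=\lambda\phi_\varepsilon(z-\lambda)
 +\lambda\phi_\varepsilon(z+\lambda)
 -\phi_\varepsilon*\ind_{[-\lambda,\lambda]}(z).
$$
By Lemma~\ref{lt}, the contribution of the first two terms tends to
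$2\lambda\bar\ell_T^\lambda$ in $L^2(\P_u)$. The functions $g_\varepsilon^2$ and
$\phi_\varepsilon*\ind_{[-\lambda,\lambda]}$ tend boundedly to $g^2$ and
$\ind_{[-\lambda,\lambda]}$ outside $\{\pm\lambda\}$. As
$\P_u(|Z_t|=\lambda)=0$, the remaining terms converge in $L^2(\P_u)$ by
dominated convergence.
\end{proof}

If instead of \eqref{B} one only assumes that $|Z|$ has an occupation density
under $\P_u$, then Tonelli's theorem gives \eqref{mean} for almost every
$\lambda$, and the proof of (i) applies to those $\lambda$.

\section{Examples}\label{s5}

\subsubsection*{Ornstein--Uhlenbeck and Brownian noise}

The simulations of \cite{pr} use a covariance proportional to $e^{-c|t-s|}$,
$c>0$. Here $\Delta(s,t)=2(1-e^{-c|t-s|})$ is of order $|t-s|$, so \eqref{B}
holds, although $1/\Delta$ is not integrable. For Brownian motion and $0<s<t$ we
have $\Delta(s,t)=2(1-\sqrt{s/t})\ge(t-s)/T$, and \eqref{B} holds again.

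\subsubsection*{Random drifts}

Formula \eqref{intro} is announced in \cite{pr} for deterministic drifts, while
the general framework of that paper also allows adapted ones. The formula does
not extend to those. Indeed, let $\alpha=0$ and $X=2X^u$, that is, $u_t=X_t/2$.
Then $Z_t=2N_t$ and $|N_t+g(Z_t)|=|N_t|$, so the risk is $T$ for all $\lambda$.
On the other hand $\bar\ell_T^\lambda\ge0$ gives
$\liminf_{\lambda\to\infty}\E_u[S^\lambda]\ge T+4T-2T=3T$.

\section{Appendix}\label{s6}

\subsubsection*{Local time at a fixed level}

Write $I(f)=\int_0^Tf(Z_t)\,dt$, and let $\mathcal K(a,\varepsilon)$ be the set
of bounded Borel probability densities that vanish outside
$[a-\varepsilon,a+\varepsilon]$. The difference quotients defining $\ell_T^a$ in
Section~\ref{s2} are of the form $I(f)$ with $f\in\mathcal K(a,\varepsilon)$.

\begin{lemma}\label{lt}
Assume \eqref{B} and let $a\in\R$. There is a functional $\ell_T^a$ of the path,
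not depending on $u$, such that for every $u$ and every choice of
$f_\varepsilon\in\mathcal K(a,\varepsilon)$,
$$
 \lim_{\varepsilon\to0}I(f_\varepsilon)=\ell_T^a\quad\text{in }L^2(\P_u),
 \qquad\text{and}\qquad
 \E_u[\ell_T^a]=\int_0^Tp_t(a)\,dt .
$$
\end{lemma}

\begin{proof}
Let $\rho=\rho(s,t)=\E_u[N_sN_t]=1-\Delta(s,t)/2$, and let $\iint$ denote
integration over $(s,t)\in[0,T]^2$. We first check that
\begin{equation}\label{det}
 \iint(1-\rho^2)^{-1/2}<\infty .
\end{equation}
This is immediate from \eqref{B} when $\gamma\ge0$. In general, for
$\theta\in\R$,
$$
 \iint e^{-\theta^2(1-\rho)}-\iint e^{-\theta^2(1+\rho)}
 =2\,\E_u\bigg[\Big(\int_0^T\sin(\theta N_t)\,dt\Big)^2\bigg]\ge0 ,
$$
and integration in $\theta$ gives
$\iint(1+\rho)^{-1/2}\le\iint(1-\rho)^{-1/2}<\infty$. Since one of $1\pm\rho$ is
at least $1$, \eqref{det} follows.

Hence for almost every $(s,t)$ the pair $(Z_s,Z_t)$ has a normal density
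$p_{s,t}$, which is uniformly continuous and bounded by $(1-\rho^2)^{-1/2}$. Let
$w_{s,t}$ be its modulus of continuity for the maximum norm of $\R^2$. The drift
only translates $p_{s,t}$, so $w_{s,t}$ depends on $\rho(s,t)$ alone. By
\eqref{det} and dominated convergence,
$$
 w(\varepsilon):=\iint w_{s,t}(\varepsilon)\longrightarrow0
 \qquad\text{as }\varepsilon\to0 .
$$
For $f,h\in\mathcal K(a,\varepsilon)$ the function $k=f-h$ satisfies $\int k=0$
and $\int|k|\le2$. Therefore
\begin{equation}\label{cauchy}
 \E_u\big[(I(f)-I(h))^2\big]
 =\iint\int_{\R^2}k(x)k(y)\big(p_{s,t}(x,y)-p_{s,t}(a,a)\big)\,dx\,dy
 \le4w(\varepsilon).
\end{equation}

Choose $\varepsilon_n\downarrow0$ with $w(\varepsilon_n)\le4^{-n}$, let
$h_n=\varepsilon_n^{-1}\ind_{(a,a+\varepsilon_n]}$, and define
$\ell_T^a=\liminf_nI(h_n)$. This definition does not involve $u$. By
\eqref{cauchy} the increments of $I(h_n)$ have summable $L^2$ norms, so
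$I(h_n)\to\ell_T^a$ almost surely and in $L^2$ under every $\P_u$. Taking $h=h_n$
in \eqref{cauchy} and letting $n\to\infty$ gives
$\E_u[(I(f_\varepsilon)-\ell_T^a)^2]\le4w(\varepsilon)$. Finally, each $p_t$ is
continuous and bounded by $1$, whence
\[
 \E_u[\ell_T^a]=\lim_{n\to\infty}\int_0^T\!\!\int_\R h_n(z)p_t(z)\,dz\,dt
 =\int_0^Tp_t(a)\,dt .\qedhere
\]
\end{proof}

Although we did not need this fact, $a\mapsto\ell_T^a$ is almost surely an
occupation density of $Z$. By Lebesgue's differentiation theorem it is the
density of the absolutely continuous part of the occupation measure, and
$\E_u[\int_\R\ell_T^a\,da]=T$ leaves no mass for a singular part.

\subsubsection*{Functionals of the whole path}

Proposition~3.1 of \cite{pr} gives a SURE when $\xi_t$ is a differentiable
functional of the whole path. It was not used above. We note that it too reduces
to one variable, by the standard Gaussian regression argument.

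Let $F=f(Y)$, where $f$ is a Schwartz function and $Y_1,\dots,Y_n$ belong to the
Gaussian space of $X^u$. The derivatives used in \cite{pr} satisfy
$$
 D_tF=\sum_i\partial_if(Y)\,\E_u[Y_iX_t^u],\qquad
 \|\nabla F\|^2=\sum_{i,j}\partial_if(Y)\,\partial_jf(Y)\,\E_u[Y_iY_j],
$$
and $\mathrm{Dom}(\nabla)$ is the closure of the set of such $F$ for the norm
$\E_u[F^2+\|\nabla F\|^2]^{1/2}$. The vector $Y-\E_u[YN_t]N_t$ is independent of
$N_t$. Conditioning on it and integrating by parts in $N_t$ gives
$\E_u[X_t^uF]=\E_u[D_tF]$. This extends to $\mathrm{Dom}(\nabla)$, because
$|D_tF|\le\sigma_t\|\nabla F\|$ by the Cauchy--Schwarz inequality. Thus for
$\xi_t\in\mathrm{Dom}(\nabla)$,
$$
 \E_u\big[|X_t+\xi_t-u(t)|^2\big]
 =\E_u\big[\gamma(t,t)+\xi_t^2+2D_t\xi_t\big].
$$
If $\xi\in L^2(\P_u\otimes\mu)$ and $(D_t\xi_t)_t\in L^1(\P_u\otimes\mu)$ for a
risk measure $\mu$, integration against $\mu$ gives that proposition.

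\end{document}
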